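# Curvature Removes the Logarithm: Tight Bounds of Minimal Dimensions for Centroid Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

In centroid retrieval, $m$ elements are embedded so that every subset of at most $k$ elements consists of the nearest neighbors of its own mean. Euclidean space needs dimension of order $\log m$ for this, whereas freely chosen queries need only $2k$. We ask whether the logarithm comes from averaging or from flatness, and answer the question over all symmetric spaces of nonpositive curvature. Positive definite $(k+1)\times(k+1)$ matrices of determinant one, a space of dimension $k(k+3)/2$, support centroid retrieval of arbitrarily many elements. The margin can be arbitrarily close to that of a regular simplex. For any fixed positive margin and large $m$, this dimension is exactly optimal, and no other symmetric space attains it. Hyperbolic spaces and their products still need dimension $\Theta(\log m)$.

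## 1 Introduction

An embedding-based retrieval system stores $m$ elements as points and answers a query with the points nearest to a query point. Wang et al. [2026] showed that $\mathbb R^{2k}$ realizes all answer sets of size at most $k$ if each set has a freely chosen query. They also introduced the *centroid setting*, in which the query is the mean of its answers, and bounded its minimal embeddable dimension (MED-C) by $O(k^2\log m)$. They listed hyperbolic embeddings as future work. Means make sense in curved spaces, so we ask:

> Is the factor $\log m$ the price of **averaging** or of **flatness**? What is the **smallest** space in which centroids retrieve every set of at most $k$ answers, however large the universe is?

We work with symmetric spaces of nonpositive curvature. They include Euclidean and hyperbolic spaces [Nickel & Kiela, 2017], their products [Gu et al., 2019], and the matrix manifolds used for graph embeddings [López et al., 2021].

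Earlier bounds on retrieval dimension concern vector spaces. Weller et al. [2025], Bangachev et al. [2026] and the later version of Wang et al. [2026] study the cost of a margin. Garg et al. [2026] prove nearly matching bounds, growing with $\log m$, for encoding and decoding sparse vectors linearly. Among curved spaces, the hyperbolic plane embeds arbitrarily large trees [Sarkar, 2011] at a cost in precision [Sala et al., 2018], and Madhu et al. [2026] study pooling for hyperbolic retrieval. We know of no earlier bound on MED-C in a curved space.

Table 1: MED-C for fixed $k\ge2$ and relative margin $\gamma$, as $m$ grows. Here $\gamma_k=\sqrt{(k+1)/(k-1)}-1$ is the margin of a regular simplex, and $SP_n$ is the space of positive definite $n\times n$ matrices of determinant one.

| Allowed spaces | Margin | MED-C |
|---|---|---|
| Euclidean, or hyperbolic | $0\le\gamma<\gamma_k$ | $\Theta(\log m)$ |
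| Products of Euclidean and hyperbolic spaces | $0<\gamma<\gamma_k$ | $\Theta(\log m)$ |
| Products of spaces $SP_n$ with $n\le k$ | $0<\gamma<\gamma_k$ | $\Theta(\log m)$ |
| All | $\gamma=0$ | at most $k(k+3)/2$ |
| All | $0<\gamma<\gamma_k$ | **exactly $k(k+3)/2$** for large $m$ |

**Upper bound.** We give arbitrarily many points in $SP_{k+1}$ such that any $k+1$ of them are close to a large regular simplex in some flat. Different subsets use different flats.

**Lower bound.** The relevant parameter is the *rank* of each irreducible factor, that is, the largest dimension of a flat in it. In a factor of rank less than $k$, after passing to a large part of the universe, the centroid of $k$ random elements is on average almost as close to an outsider as to its own members. Multiplying such factors does not remove the obstruction.

Section 2 gives the definitions and treats constant curvature. Section 3 proves the upper bound. Section 4 proves the lower bound and discusses implications, and Section 5 concludes. Appendix A proves the main lemma.

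## 2 MED-C in Symmetric Spaces

Throughout, $2\le k<m$ and logarithms are natural. A *space* $M$ is a simply connected Riemannian symmetric space of nonpositive curvature, with distance $d$. It is a product of *factors*, each a line or an irreducible symmetric space of noncompact type. Each factor may be scaled arbitrarily. We use the standard structure theory in Helgason [1978] and Bridson & Haefliger [1999, II.10].

The main example is the space $P_n$ of real positive definite $n\times n$ matrices, with
$$d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F .$$
The maps $A\mapsto GAG^\top$, for invertible $G$, are isometries. The slice $SP_n=\{\det=1\}$ is totally geodesic and irreducible. It has rank $n-1$ and dimension $n(n+1)/2-1$.

### 2.1 $k$-centroid shattering

The *centroid* (Fréchet or Karcher mean) of $x_1,\dots,x_j$ minimizes $\frac1j\sum_i d^2(\cdot,x_i)$. In a product it is computed factor by factor. We use two facts [Sturm, 2003].

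**(F1)** For a probability vector $\alpha$, the function $\Phi=\sum_i\alpha_id^2(\cdot,x_i)$ has a unique minimizer $c$. It lies in every closed convex set containing the $x_i$, and $\Phi(p)\ge\Phi(c)+d^2(p,c)$ for all $p$.

**(F2)** Moving every point by at most $\delta$ moves the centroid by at most $\delta$.

**Definition 2.1.** A set $X\subset M$ is *$k$-centroid shattered with margin $\gamma\ge0$* if, for every $S\subset X$ with $1\le|S|\le k$, its centroid $c_S$ satisfies
$$d(c_S,y)>(1+\gamma)\,d(c_S,x)\qquad\text{for all }x\in S,\ y\in X\setminus S .$$

**Definition 2.2.** $\text{MED-C}(m,k,\gamma)$ is the least dimension of a space containing such a set of $m$ points.

*Remark* 2.3. For $M=\mathbb R^n$ and $\gamma=0$, Definition 2.1 is the $\ell_2$ centroid shattering of Wang et al. We use a relative margin because it is invariant under scaling.

### 2.2 General bounds and constant curvature

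In a Euclidean space with orthonormal vectors $e_i$, the centroid $c$ of $j$ of the points $Re_i$ satisfies
$$d(c,\text{member})=R\sqrt{1-1/j},\qquad d(c,\text{outsider})=R\sqrt{1+1/j}. \tag{1}$$
So a regular simplex has every margin below $\gamma_k$. The random construction of Wang et al. gives the following.

**Proposition 2.4.** *If $\gamma<\gamma_k$, every space of dimension at least $C(k,\gamma)\log m$ contains $m$ points that are $k$-centroid shattered with margin $\gamma$.*

*Proof.* In dimension $O(\mu^{-2}\log m)$ there are $m$ unit vectors $v_i$ with $|\langle v_i,v_j\rangle|\le\mu$ for $i\ne j$. For small $\mu=\mu(k,\gamma)$ they have margin $\gamma$, by (1) and continuity. Place them in a tangent space and take the points $\exp(\lambda v_i)$. As $\lambda\to0$, the rescaled distances and centroids converge to the Euclidean ones. ∎

In constant curvature the logarithm is necessary even without a margin. The Euclidean case below is the bound of Danzer & Grünbaum [1962] on acute sets, and their theorem also handles the hyperbolic case.

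**Proposition 2.5.** *A $2$-centroid shattered set in $\mathbb R^n$ or $\mathbb H^n$ has at most $2^{n+1}$ points.*

*Proof.* Put $g=d^2$ in $\mathbb R^n$, and $g=\cosh d-1$ in the hyperboloid model $\mathbb H^n\subset\mathbb R^{n+1}$. In both models the midpoint of $x,z$ is a positive multiple of $x+z$. The shattering condition becomes $g(x,z)<g(x,y)+g(y,z)$ for all distinct $x,y,z\in X$.

The function $y\mapsto g(y,x)-g(y,z)$ is affine in the ambient coordinates. By these inequalities, it attains its minimum over $X$ at $x$ and its maximum at $z$. Thus every two points of $X$ lie on distinct parallel supporting hyperplanes. Danzer and Grünbaum proved that such a subset of $\mathbb R^N$ has at most $2^N$ points. ∎

## 3 An Upper Bound of MED-C Independent of $m$

Let $n=k+1$.

**Example 3.1** (Spiked matrices). Choose a prime $p$ with $m\le p\le2m$. For $i\in[m]$, let $a_i\in\{0,\dots,p-1\}^n$ be $(1,i,\dots,i^k)$ reduced modulo $p$. Put $v_i=a_i/\|a_i\|$ and, for $R>0$,
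$$X_i=I+(e^R-1)v_iv_i^\top .$$
All $X_i$ have determinant $e^R$, so the isometry $A\mapsto e^{-R/n}A$ moves them into $SP_n$.

Two classical ideas lie behind this choice. A small set of vectors in general position is recognized from its span, as in subspace methods [Schmidt, 1986]. Also, any $n$ independent lines are the axes of a flat in $P_n$.

**Lemma 3.2.** *Let $\delta=6n\log m$. For every $n$-element set $Z\subset[m]$ there is an isometric embedding $F:\mathbb R^Z\to P_n$ with $d(X_i,F(Re_i))\le\delta$ for all $i\in Z$.*

*Proof.* Let $G$ have columns $v_i$, $i\in Z$, and put $F(a)=G\,\mathrm{diag}(e^{a_i})\,G^\top$. This is an isometric embedding, and
$$F(Re_i)=GG^\top+(e^R-1)v_iv_i^\top .$$

Adding a fixed $Q\succeq0$ does not increase distances. Indeed, a curve $C$ has speed $\|C^{-1/2}\dot CC^{-1/2}\|_F$, and $(C+Q)^{-1/2}C^{1/2}$ has operator norm at most $1$. Hence $d(X_i,F(Re_i))\le d(I,GG^\top)$.

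The integer $\det(a_i)_{i\in Z}$ is a nonzero Vandermonde determinant modulo $p$, so $|\det G|\ge(p\sqrt n)^{-n}$. The eigenvalues $\lambda_j$ of $GG^\top$ sum to $n$, and $|\log\lambda|\le\lambda-\log\lambda$ for all $\lambda>0$. Since $m\ge n\ge3$,
$$d(I,GG^\top)\le\sum_j|\log\lambda_j|\le n+n\log(np^2)\le n\log(4em^3)\le\delta.\qquad∎$$

**Theorem 3.3.** *For every $m$ and $0\le\gamma<\gamma_k$, the space $SP_{k+1}$ contains $m$ points that are $k$-centroid shattered with margin $\gamma$. Hence*
$$\text{MED-C}(m,k,\gamma)\le k(k+3)/2 .$$
*For $\gamma=1/(2k)$, Example 3.1 works with $R=60k(k+1)\log m$.*

*Proof.* Given $S$ and $y\notin S$, apply Lemma 3.2 to an $n$-set containing $S\cup\{y\}$. The image of $F$ is closed and convex, so by (F1) centroids in it are Euclidean. By (F2) and (1), every $i\in S$ satisfies
$$d(c_S,X_i)\le R\sqrt{1-1/k}+2\delta,\qquad d(c_S,X_y)\ge R\sqrt{1+1/k}-2\delta .$$
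So it suffices that
$$R\Big(\sqrt{1+1/k}-(1+\gamma)\sqrt{1-1/k}\Big)>(4+2\gamma)\delta .$$
The bracket is positive when $\gamma<\gamma_k$. For $\gamma=1/(2k)$ it is at least $1/(2k)$, and $R=10k\delta$ suffices. ∎

## 4 Tight Bounds of MED-C and Implications

### 4.1 Lower bounds

Call an irreducible factor of noncompact type *$L$-admissible* if it has rank one (in any dimension), or if it has rank less than $k$ and dimension at most $L$.

**Theorem 4.1.** *For all $k,L$ and $\gamma>0$ there is a constant $C$ with the following property. If every factor of $M$ is a line or is $L$-admissible, then any $m$ points of $M$ that are $k$-centroid shattered with margin $\gamma$ satisfy $m\le C^{\dim M}$.*

The proof compares an outsider with the members of a set. Let $c$ be the centroid of $x_1,\dots,x_k$, and define
$$\operatorname{gap}(x_0,\dots,x_k)=d^2(c,x_0)-\frac1k\sum_{i=1}^kd^2(c,x_i).$$
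The gap is additive over factors, and it is at most $4R^2$ for points in a ball of radius $R$. For an indexed family $(x_z)_{z\in A}$, let $\operatorname{gap}(A)$ be the expected gap of $x_{z_0},\dots,x_{z_k}$, with $z_0,\dots,z_k$ independent and uniform in $A$.

We normalize the scale of each admissible factor. A rank-one factor is scaled to have curvature in $[-4,-1]$. Any other factor is scaled to be a complete totally geodesic submanifold of some $P_N$ through $I$. Only finitely many normalized factors of the second kind are $L$-admissible.

**Lemma 4.2** (Refinement). *For all $k,L$ and $0<\varepsilon\le1$ there are $R_0,T>0$ and $\eta\in(0,1)$ with the following property. Let $(x_z)_{z\in U}$ be a finite family in a ball of radius $R\ge R_0$ in a normalized $L$-admissible factor. Then there is a function $\Psi$ from nonempty subsets of $U$ to $[0,T]$, nondecreasing under inclusion, such that every nonempty $A\subset U$ satisfies at least one of:*

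1. *$\operatorname{gap}(A)\le\varepsilon R^2$;*
2. *some $B\subset A$ has $|B|\ge\eta|A|$ and $\Psi(B)\le\Psi(A)-1$.*

*Proof sketch:* If no refinement is possible, then at large scale a random tuple of $k+1$ points looks the same in every order. The centroid of any $k$ of them is then the center of their smallest enclosing ball. In rank less than $k$, Helly's theorem puts the remaining point in that ball too. The full proof is in Appendix A.

*Proof of Theorem 4.1.* We may assume $\gamma\le1$. Let $X$ be the shattered set and $\Delta$ its diameter. Put $\kappa=\gamma^3/32$ and $\varepsilon=\kappa/8$.

**The margin forces a gap.** Let $s,y$ be a closest pair, at distance $\sigma$. For any other $t\in X$, the midpoint $c$ of $s,t$ gives
$$\sigma\ge d(c,y)-d(c,s)>\gamma\,d(s,t)/2 .$$
So $X$ lies within $2\sigma/\gamma$ of $s$, and $\sigma\ge\gamma\Delta/4$.

Among $k\ge2$ distinct points, one is at distance at least $\sigma/2$ from their centroid. Hence $k+1$ distinct points of $X$ have gap at least $2\gamma(\sigma/2)^2\ge\kappa\Delta^2$. Every tuple has gap at least $-\Delta^2$, and a random tuple from $A\subset X$ has a repetition with probability at most $k^2/|A|$. Therefore
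$$\operatorname{gap}(A)\ge\big(\kappa-2k^2/|A|\big)\Delta^2. \tag{2}$$

**Fixing a radius in each factor.** Write $M=Y_1\times\dots\times Y_q$, let $d_f$ be the distance in $Y_f$, and fix $o\in X$. For $x\in X$ put $n_f(x)=\lfloor\sqrt q\,d_f(o,x)/\Delta\rfloor+1$. The vector $(n_f(x))_f$ has Euclidean norm at most $2\sqrt q$, so its entries sum to at most $2q$. There are at most $\binom{2q}q\le4^q$ such vectors.

Keep the points with the most frequent vector, and put $R_f=n_f\Delta/\sqrt q$. Their projections to $Y_f$ lie in a ball of radius $R_f$, and $\sum_fR_f^2\le4\Delta^2$. We will shrink this set to a set $A$ with
$$\operatorname{gap}_f(A)\le\varepsilon R_f^2\quad\text{in every factor }f. \tag{3}$$
Condition (3) is invariant under rescaling $Y_f$.

**Small factors.** Call $Y_f$ small if it is a line, or if its radius after normalization is below $R_0$. The normalized curvatures are uniformly bounded below, so the exponential maps onto these balls are uniformly Lipschitz. Each such ball is therefore covered by $K^{\dim Y_f}$ balls of radius $\sqrt\varepsilon R_f/2$, with $K=K(k,L,\varepsilon)$.

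For each small factor in turn, keep the points in the most populated ball. This retains at least a $K^{-\dim M}$ fraction. Now (3) holds in the small factors for every nonempty subset.

**Large factors.** While (3) fails in some other factor, replace the current set by the subset given by Lemma 4.2. This lowers that factor's potential $\Psi$ by at least one and raises no other potential. The process stops after at most $Tq$ steps, at a set $A$ that satisfies (3) and
$$|A|\ge m\,4^{-q}K^{-\dim M}\eta^{Tq}.$$

Summing (3) gives $\operatorname{gap}(A)\le4\varepsilon\Delta^2=\kappa\Delta^2/2$. By (2), $|A|\le4k^2/\kappa$. Since $1\le q\le\dim M$, the theorem follows. ∎

Theorem 4.1 and Proposition 2.4 give the second and third rows of Table 1.

### 4.2 The exact value

**Theorem 4.3.** *Let $0<\gamma<\gamma_k$. For all $m\ge m_0(k,\gamma)$,*
$$\text{MED-C}(m,k,\gamma)=\frac{k(k+3)}2 ,$$
*and up to scale $SP_{k+1}$ is the only space that attains this value.*

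*Proof.* Let $L=k(k+3)/2$. Theorem 3.3 gives the upper bound. Conversely, suppose that a space $M$ with $\dim M\le L$ contains a shattered set of $m>C^L$ points, where $C\ge1$ is the constant of Theorem 4.1. Then $M$ has an irreducible factor of rank $r\ge k$.

The dimension of that factor is $r$ plus the number of positive restricted roots, counted with multiplicity. An irreducible root system of rank $r$ has at least $r(r+1)/2$ positive roots, with equality only for $A_r$. So the factor has dimension at least $r(r+3)/2\ge L$.

Equality must hold throughout. Thus the factor is all of $M$, its root system is $A_k$, and all multiplicities are one. By Cartan's classification, $M$ is a rescaling of $SL(k+1,\mathbb R)/SO(k+1)=SP_{k+1}$. ∎

### 4.3 Discussion

**What averaging costs.** With free queries, the $2k$-dimensional space $(\mathbb H^2)^k$ already gives margin $1/(2k)$ for every $m$. Take $p_i\in\mathbb H^2$ at radius $R$ on distinct rays from the origin, and embed $i$ as $(p_i,\dots,p_i)$. Query $S$ by $(p_{s_1},\dots,p_{s_k})$, repeating elements if needed. Members are within $2R\sqrt{k-1}$, while outsiders are at distance at least $2R\sqrt k-O(1)$ as $R\to\infty$. Finally, $\sqrt{k/(k-1)}>1+1/(2k)$.

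At this margin, then, requiring centroid queries raises the optimal dimension from at most $2k$ to exactly $k(k+3)/2$.

**The exact value needs a positive margin.** For $k=2$ and $\gamma=0$, dimension $4$ suffices in place of $5$. In $\mathbb H^2\times\mathbb H^2$, give element $i$ its own ray in each factor, with radii $(m^2+i)R$ and $(m^2-i)R$.

As $R\to\infty$, distances in each factor are within $O(1)$ of those in the star formed by the rays. By (F1), midpoints are within $O(\sqrt R)$ of those in the star. For $s<t$ and $y\ne s,t$, the quantity $d^2(c_{\{s,t\}},y)-d^2(c_{\{s,t\}},s)$, divided by $R^2$, therefore tends to
$$(y-s)(2m^2+y+t)+(t-y)(2m^2-y-s)=2m^2(t-s)+2y^2-2st>0 .$$

**Where the logarithm goes.** Example 3.1 has radius $O(k^2\log m)$, so its matrices have condition number $m^{O(k^2)}$. Some growth is unavoidable. In a fixed space, the separation $\sigma\ge\gamma\Delta/4$ and volume comparison force $\Delta=\Omega(\log m)$ at any fixed positive margin. As with hyperbolic embeddings of trees, dimension is saved at a cost in numerical precision.

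## 5 Conclusion and Future Work

Averaging does not force the embedding dimension to grow with the universe. One matrix block of size $k+1$ handles every $m$. With a fixed margin, blocks of size $k$ must be repeated $\Theta(\log m)$ times, and $SP_{k+1}$ is the unique smallest symmetric space that works.

We have not determined the optimal dimension at margin zero, where our lower bound covers only constant curvature. The higher-rank argument uses compactness and gives no explicit $m_0$. It is also open whether the constant in Theorem 4.1 can be made independent of $L$.

# Supplementary Material

## A Additional Proofs

We prove Lemma 4.2 for all rank-one factors at once (A.1), and for each higher-rank factor separately (A.2 and A.3). Taking the worst of these finitely many choices of constants gives the lemma.

### A.1 Proof of Lemma 4.2 in rank one

Let $w$ lie on the geodesic from $o$ to $x$, with $d(o,w)=a$ and $d(o,x)=D$. Since the curvature is at most $-1$, comparison with $\mathbb H^2$ gives
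$$\sinh D\,\cosh d(w,y)\le\sinh(D-a)\cosh d(o,y)+\sinh a\,\cosh d(x,y).$$
Using $\sinh(D-b)\le e^{-b}\sinh D$ for $b=a$ and $b=D-a$, we obtain
$$d(w,y)\le\max\{d(o,y)-a,\ d(x,y)-D+a\}+\log4. \tag{4}$$

Put $\beta=\varepsilon^2R/400$ and $\eta=\varepsilon/(8k^2)$, and choose $R_0$ so that $\beta\ge\log4$. Let $r(A)$ be the radius of the smallest ball containing the points indexed by $A$. Set $\Psi(A)=r(A)/\beta\le400/\varepsilon^2$.

Suppose alternative 2 fails for $A$. Let $o$ and $r$ be the center and radius of its smallest ball. If $r<3\beta$, then $\operatorname{gap}(A)\le36\beta^2\le\varepsilon R^2$. So assume $r\ge3\beta$.

Every ball of radius $r-\beta$ contains less than an $\eta$ fraction of $A$. In particular, all but an $\eta$ fraction of the points $x$ have $d(o,x)>r-\beta$. For such an $x$, apply (4) with $a=2\beta$. Every point $y$ of the family indexed by $A$ with $d(x,y)\le2r-5\beta$ lies within $r-\beta$ of $w$. These $y$ therefore form less than an $\eta$ fraction.

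Thus, with probability at least $1-k^2\eta$, the points $x_{z_1},\dots,x_{z_k}$ are pairwise more than $2r-5\beta$ apart. Averaging $d^2(c,x)+d^2(c,y)\ge d^2(x,y)/2$ over pairs shows that their mean squared distance to their centroid $c$ is at least $r^2-5\beta r$. By (F1), $d^2(o,c)\le5\beta r$. The gap is then at most
$$\big(r+\sqrt{5\beta r}\big)^2-r^2+5\beta r\le\varepsilon R^2/2 .$$
The exceptional tuples contribute at most $4R^2k^2\eta=\varepsilon R^2/2$. ∎

### A.2 Balanced tuples have small gap

Fix a normalized factor $Y\subset P_N$ of rank at most $k-1$. For a point $x\in Y$, put $h(x)=x^{1/2}$. If $d(I,x)\le R$, the entries of $h(x)$ and of its inverse are at most $e^{R/2}$ in absolute value.

Let $\mathcal P_t$ be the finite set of integer polynomials in the entries of $k+1$ matrices of size $N$, with degree at most $t$ and with the absolute values of the coefficients summing to at most $t$. Call $(x_0,\dots,x_k)$ *$(t,R)$-balanced* if the matrices $h_i=h(x_i)$ satisfy
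$$|P(h_{\pi(0)},\dots,h_{\pi(k)})|\le e^{R/t}\max\{|P(h_0,\dots,h_k)|,\ e^{-tR}\}$$
for every $P\in\mathcal P_t$ and every permutation $\pi$.

**Lemma A.1.** *For every $\varepsilon>0$ there is a positive integer $t$ such that, for all $R\ge t$, every $(t,R)$-balanced tuple in $Y$ within distance $R$ of $I$ has gap at most $\varepsilon R^2$.*

We use two published results.

**(Helly)** Every asymptotic cone of a symmetric space of noncompact type and rank $\rho$ is a CAT(0) space of geometric dimension $\rho$ [Kleiner & Leeb, 1997; Kleiner, 1999, Theorem C]. In such a space, finitely many convex sets have a common point if every $\rho+1$ or fewer of them do [Ivanov, 2014, Theorem 1.1].

**(QE)** Algebraically closed, nontrivially valued fields admit quantifier elimination in the language with a field sort and a value-group sort [Robinson, 1956; Haskell et al., 2006]. In particular, consider a parameter-free formula with free field variables $h$ and free value-group variables $\mu$. Its truth depends only on $\mu$ and on the valuations of the integer polynomials in $h$.

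Helly's theorem is applied to enclosing balls as in Caprace & Lytchak [2010]. Describing asymptotic cones through a valued field is standard; see Kramer & Tent [2004].

*Proof.* Suppose the lemma fails. For each $t$, take $R_t\ge t$ and a $(t,R_t)$-balanced tuple $(x_i^t)$ within $R_t$ of $I$ whose gap exceeds $\varepsilon R_t^2$. All limits below are along a fixed nonprincipal ultrafilter. For a probability vector $\alpha$, put
$$W_t(\alpha)=R_t^{-2}\min_{p\in Y}\sum_{i=0}^k\alpha_id^2(p,x_i^t),\qquad W=\lim W_t .$$
These functions are concave. They are uniformly Lipschitz, since the minimizers lie within $R_t$ of $I$.

**Step 1: $W$ is symmetric.** Consider the ring of complex sequences $(a_t)$ with $|a_t|\le e^{CR_t}$ for some $C$ and almost all $t$. Put
$$v(a)=-\lim R_t^{-1}\log|a_t| ,$$
and let $\mathbb K$ be the quotient by the ideal $\{v=\infty\}$. This is a valued field with value group $\mathbb R$. It is algebraically closed, because the roots of a monic complex polynomial are bounded in modulus by one plus the largest modulus of a coefficient.

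The sequences $h(x_i^t)$ define matrices $h_i\in GL_N(\mathbb K)$. Write $h=(h_0,\dots,h_k)$, and let $h_\pi$ be the permuted tuple. Balance gives $v(P(h_\pi))\ge v(P(h))$ for every integer polynomial $P$ and every $\pi$. Applying this also to the permuted polynomial and $\pi^{-1}$ gives
$$v(P(h_\pi))=v(P(h)). \tag{5}$$

The space $Y$ is closed and convex in the space of complex positive definite matrices. By (F1), the minimum defining $W_t$ may therefore be taken over all $p=(u^*u)^{-1}$ with $u\in GL_N(\mathbb C)$. For such $p$,
$$d^2(p,x)=4\sum_{j=1}^N\log^2s_j\big(u\,h(x)\big),$$
where $s_1\ge\dots\ge s_N$ are the singular values. The product $s_1\cdots s_j$ equals the largest modulus of a $j\times j$ minor, up to a factor depending only on $N$.

For $g\in GL_N(\mathbb K)$, let $\mu_j(g)$ be the least valuation of a $j\times j$ minor, with $\mu_0=0$. Then
$$W(\alpha)=\min_{u\in GL_N(\mathbb K)}4\sum_{i=0}^k\alpha_i\sum_{j=1}^N\big(\mu_j(uh_i)-\mu_{j-1}(uh_i)\big)^2. \tag{6}$$
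Indeed, each $u$ is represented by a sequence of invertible complex matrices, which gives "$\le$". If $p_t$ are the minimizers, the sequence $p_t^{-1/2}$ defines an element of $GL_N(\mathbb K)$ that gives equality.

The statement "there is an invertible $u$ with $\mu_j(uh_i)=\mu_{ij}$ for all $i,j$" is a parameter-free formula in $h$ and $(\mu_{ij})$. By (QE) and (5), the same arrays $(\mu_{ij})$ satisfy it for $h$ and for $h_\pi$. So (6) is unchanged when the $h_i$ are permuted, and $W$ is symmetric.

**Step 2: any $k$ of the points have a small enclosing ball.** Put $r^2=W(0,\frac1k,\dots,\frac1k)$. By symmetry and concavity, $W(\alpha)\le r^2$ whenever $\alpha$ has a zero coordinate.

Fix $k$ of the indices, and consider the center of the smallest ball containing the corresponding $x_i^t$. It minimizes a maximum of smooth convex functions. So it is a critical point, and hence the minimizer, of some $\sum_i\alpha_i^td^2(\cdot,x_i^t)$, with $\alpha^t$ supported on the farthest of these $k$ points. The squared radius of the ball is thus $R_t^2W_t(\alpha^t)$, and
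$$\lim W_t(\alpha^t)=W(\lim\alpha^t)\le r^2 .$$

**Step 3: Helly's theorem.** Pass to the asymptotic cone $\lim(Y,d/R_t,I)$, and let $x_i$ be the limit of $x_i^t$. By Step 2, any $k$ of the closed balls of radius $r$ about $x_0,\dots,x_k$ have a common point. The rank is at most $k-1$, so by (Helly) all $k+1$ balls have a common point $o$.

Let $c$ be the limit of the centroids of $x_1^t,\dots,x_k^t$. Then $\frac1k\sum_{i\ge1}d^2(c,x_i)=r^2$, and the limit of (F1) gives
$$r^2+d^2(o,c)\le\frac1k\sum_{i\ge1}d^2(o,x_i)\le r^2 .$$
Hence $c=o$ and $d^2(c,x_0)\le r^2$. The rescaled gaps therefore have limit at most $0$, a contradiction. ∎

### A.3 Proof of Lemma 4.2 in higher rank

We show that random tuples are balanced unless a refinement exists. The approach is inspired by regularity lemmas for stable graphs [Malliaris & Shelah, 2014] and by the stability of metric valued fields [Ben Yaacov, 2014], but uses neither result.

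Take $t$ from Lemma A.1 for $\varepsilon/2$. By homogeneity, assume that the given ball is centered at $I$. Let $\varphi(z)\in\mathbb R^\nu$ list all monomials of degree at most $t$ in the entries of $h(x_z)$. Put
$$\tau=e^{-2tR},\qquad\theta=e^{-R/(t(k+1))},\qquad\eta=\frac{\varepsilon}{8(k+1)|\mathcal P_t|}.$$
Choose $R_0\ge t$ so that $R\ge R_0$ implies $\nu\theta\le\sqrt\theta$ and $te^{tR/2}\tau\le e^{-tR}$.

**The potential.** Let $E_A=\{\varphi(z):z\in A\}\cup\{\tau e_1,\dots,\tau e_\nu\}$, and let $D(A)$ be the largest absolute determinant of $\nu$ vectors from $E_A$. Then $\tau^\nu\le D(A)\le\nu!\,e^{\nu tR/2}$. Hence
$$\Psi(A)=\frac{\log\big(D(A)/\tau^\nu\big)}{\log\theta^{-1/2}}$$
is nonnegative, nondecreasing, and bounded by a constant $T$ independent of $R\ge R_0$.

For $\ell\in\mathbb R^\nu$, define
$$H(\ell)=\max_{z\in A}|\langle\ell,\varphi(z)\rangle|,\qquad B_\ell=\big\{z\in A:\max\{|\langle\ell,\varphi(z)\rangle|,\ \tau\|\ell\|_\infty\}<\theta H(\ell)\big\}.$$
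Suppose that $B=B_\ell$ is nonempty. Then every $b\in E_B$ has $|\langle\ell,b\rangle|<\theta H(\ell)$. Expand a vector $\varphi(z)$ attaining $H(\ell)$ in a basis from $E_B$ attaining $D(B)$. Some coefficient exceeds $1/(\nu\theta)$ in absolute value. Exchanging the corresponding basis vector for $\varphi(z)$ gives
$$D(A)\ge D(B)/(\nu\theta)\ge\theta^{-1/2}D(B),$$
so $\Psi(B)\le\Psi(A)-1$.

**Balance.** Suppose alternative 2 fails. Then $|B_\ell|<\eta|A|$ for every $\ell$.

Fix $P\in\mathcal P_t$, viewed as a function on $A^{k+1}$, and let $(a_0,\dots,a_k)$ maximize $|P|$. For independent uniform $z_0,\dots,z_k\in A$, put
$$p_i=|P(z_0,\dots,z_{i-1},a_i,\dots,a_k)|,\qquad0\le i\le k+1 .$$
Condition on $z_0,\dots,z_{i-1}$. As a function of its $i$th argument, $P(z_0,\dots,z_{i-1},\cdot,a_{i+1},\dots,a_k)$ equals $\langle\ell,\varphi(\cdot)\rangle$ for some $\ell$ with $\|\ell\|_\infty\le te^{tR/2}$. With probability at least $1-\eta$ we have $z_i\notin B_\ell$, and then
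$$p_i\le H(\ell)\le\theta^{-1}\max\{p_{i+1},\ e^{-tR}\}.$$
Chaining these $k+1$ inequalities shows that, with probability at least $1-(k+1)\eta$,
$$\max_{A^{k+1}}|P|\le e^{R/t}\max\{|P(z_0,\dots,z_k)|,\ e^{-tR}\}.$$

The left side bounds $|P|$ at every permutation of the tuple. By a union bound over $\mathcal P_t$, the tuple is $(t,R)$-balanced with probability at least $1-\varepsilon/8$. Lemma A.1 now gives
$$\operatorname{gap}(A)\le\frac\varepsilon2R^2+\frac\varepsilon8\cdot4R^2=\varepsilon R^2 .\qquad∎$$
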